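# A short proof of the min-max prescription for convex mean-field spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldwin and Swingle proposed that the free energy of a spin glass with conventional order is found by maximizing over replica order parameters and then minimizing over conventional ones. We give a short proof for their multi-component Gaussian $p$-spin models, with bounded spins and a convex covariance function. Their variational principle over random overlap structures follows from one comparison formula, without a separate sub-additivity argument. One further lemma gives the explicit replica (Parisi) action. It is proved by integration by parts and a telescoping sum. It replaces the ultrametricity and synchronization theorems, or the symmetry and Brascamp–Lieb arguments, of earlier proofs.

## 1 Introduction

### 1.1 Opening remarks

The replicated action of a mean-field spin glass depends on overlaps $Q$ between replicas, and often also on single-replica quantities $R$. Baldwin and Swingle [1] argued that the quenched free energy is $\min_R\max_Q S(R,Q)$. They derived a version of this formula in which the inner maximum runs over all "baths", or random overlap structures, in the sense of Aizenman, Sims and Starr [2]. Their derivation combines a sub-additivity interpolation in the manner of Ref. [3], Fekete's lemma, a cavity computation and a second interpolation (see also Ref. [4]). They did not carry out the harder step from general baths to the replicated action.

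For Ising spins, that step is the Parisi formula of Guerra [5] and Talagrand [6]. For multi-component spins it is due to Panchenko [7], and Chen [8, 9] streamlined the formula and verified the prescription of Ref. [1]. These multi-component proofs rely on ultrametricity and synchronization of overlaps.

A newer method, introduced by Aronow and Lopatto [10] and developed in Refs. [11–14], avoids ultrametricity. It conditions on a sampled configuration, applies the Brascamp–Lieb inequality, and removes the conditioning by a transitive symmetry. For general spins the symmetry is created by fixing the empirical measure, which must afterwards be released by an equivalence of ensembles [12]. Hierarchical formulas have also recently been proved for diluted models [15].

The proof below needs neither set of tools. We couple the system to a weak hierarchical field and observe that shifting the field *at a single level* shows the conditional mean overlaps at neighboring levels to be nearly uncorrelated. They are also close to one another, since they differ by a martingale increment. Two random variables that are both uncorrelated and close must be nearly constant. To our knowledge this argument is new.

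The surrounding devices are borrowed:

- The bath inequality and the cavity computation are from Refs. [2, 5].
- Subtracting half the variance from the Hamiltonian, and studying the overlap given the branching depth in an auxiliary cascade, follow Mourrat [16] and Chen [8].
- Averaging over a small perturbation and then integrating by parts is the idea of Ghirlanda and Guerra [17].
- Conditioning on the sampled configuration, bounding its covariance by a Hessian, and comparing levels through the martingale of conditional means all appear in Ref. [10].
- Independent copies of the Hamiltonian on the first level of a cascade are used, for example, in Ref. [18].

We keep the hypothesis of Ref. [1] that the covariance function is convex on all matrices, and we seek no convergence rates. Weaker convexity is allowed in Ref. [9], and none is needed for the different formula of Ref. [12].

### 1.2 An example — the spin-1 model

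Take $\sigma_i\in\{-1,0,1\}$ with $p$-spin interactions, $p$ even, and put $\xi(q)=\beta^2q^p/2$. The conventional order parameter $R$ is the fraction of nonzero spins. With a Lagrange multiplier $\lambda$ for $R$ and a standard Gaussian $z$, the replica-symmetric action is given by

$$-\beta S=\tfrac12\xi(R)-\lambda R+\tfrac{p-1}{2}\xi(Q)+\mathbb E\log\Big[1+2e^{\lambda-\xi'(Q)/2}\cosh\big(z\sqrt{\xi'(Q)}\big)\Big].$$

The prescription is to allow any number of levels of replica symmetry breaking, maximize over $Q$ and $\lambda$ at fixed $R$, and minimize over $R$ last. The last step is Laplace's method. The work lies in finding the free energy at fixed $R$.

### 1.3 Summary of results

**The model.** A configuration $\sigma$ is an $M\times N$ matrix whose columns are the spins. The spins are bounded, and we rescale them into the unit ball of $\mathbb R^M$. The overlap is the matrix $\sigma\cdot\sigma'=\sigma\sigma'^{T}/N$. We write $a:b=\operatorname{tr}ab^T$ and $|a|^2=a:a$, and $\preceq$ denotes the positive semidefinite order.

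The trace over one spin, including an arbitrary single-site weight $e^{-\beta H_0}$, is a finite nonzero measure $\mu$. For $p\ge2$, the interaction is

$$H_J(\sigma)=\sum_{i_1<\dots<i_p}\ \sum_{\tau_1\cdots\tau_p}J_{i_1\cdots i_p}^{\tau_1\cdots\tau_p}\,\sigma_{i_1}(\tau_1)\cdots\sigma_{i_p}(\tau_p).$$

The couplings are centered Gaussians, independent for different tuples of sites. In the component indices they have covariance matrix $\frac{p!}{2N^{p-1}}\mathsf C$, where $\mathsf C$ is invariant under permuting its two multi-indices simultaneously. Set

$$\xi(q)=\tfrac{\beta^2}{2}\,\mathsf C:q^{\otimes p},\qquad \theta(q)=q:\nabla\xi(q)-\xi(q)=(p-1)\xi(q).$$

As in Ref. [1], **$\xi$ is assumed convex on $M\times M$ matrices**. Since $\mathsf C\succeq0$, both $\theta$ and $\nabla\xi$ are increasing on positive semidefinite matrices. Both vanish at $0$.

For a set $B$ of symmetric matrices, let $\mu_N^B$ be the restriction of $\mu^{\otimes N}$ to $\sigma\cdot\sigma\in B$, and define

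$$f_N(B)=-\frac1{N\beta}\,\mathbb E\log\int e^{-\beta H_J}\,d\mu_N^B .$$

Without the restriction we write $f_N$. Self-overlaps lie in the compact set $\mathcal R=\{R\succeq0:\operatorname{tr}R\le1\}$.

For continuous spins the event $\sigma\cdot\sigma=R$ may have measure zero, so we use the open balls $B_\eta(R)$ of radius $\eta$. The symbol $\operatorname{Lim}$ means $N\to\infty$ followed by $\eta\to0$, with upper and lower limits in $N$ giving the same result. The value $+\infty$ is allowed.

**Baths.** A bath is a probability measure $w$ on $M$-tuples $\alpha$ of vectors in a separable Hilbert space, with Gram matrices $\alpha\cdot\alpha'$ and $\alpha\cdot\alpha\in\mathcal R$. It is a $B$-bath if $\alpha\cdot\alpha\in B$ almost surely. Let $h_1,\dots,h_N,U$ be independent centered Gaussian fields with

$$\beta^2\,\mathbb E\,h_i(\alpha)h_i(\alpha')^T=\nabla\xi(\alpha\cdot\alpha'),\qquad \beta^2\,\mathbb E\,U(\alpha)U(\alpha')=N\theta(\alpha\cdot\alpha').$$

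The trial free energy of Ref. [1] is

$$\bar f_N(B,w)=-\frac1{N\beta}\,\mathbb E\log\frac{\iint e^{-\beta\sum_ih_i(\alpha)^T\sigma_i}\,d\mu_N^B\,dw}{\int e^{-\beta U(\alpha)}\,dw}.$$

**The replicated action.** A *path* $Q$ consists of numbers $0<m_1<\dots<m_K<m_{K+1}=1$ and matrices $0=Q_0\preceq\dots\preceq Q_K\in\mathcal R$. For a function $X_K$ of independent random variables $\omega_1,\dots,\omega_K$, define

$$X_{k-1}=\frac1{m_k}\log\mathbb E_{\omega_k}e^{m_kX_k},\qquad [X_K]_m=X_0. \tag{1}$$

For symmetric $\lambda$, put $\mu_\lambda(ds)=e^{s^T\lambda s}\mu(ds)$. Take $\omega_k=g_k$ to be a centered Gaussian vector of covariance $\nabla\xi(Q_k)-\nabla\xi(Q_{k-1})$, and set

$$\mathcal P(Q,\lambda)=\Big[\log\int e^{s^T\sum_kg_k-\frac12s^T\nabla\xi(Q_K)s}\mu_\lambda(ds)\Big]_m+\frac12\sum_{k=1}^K(m_{k+1}-m_k)\,\theta(Q_k).$$

The $n\to0$ replicated action on Parisi's ansatz is

$$S(R,Q,\lambda)=-\beta^{-1}\big(\mathcal P(Q,\lambda)-\lambda:R+\tfrac12\xi(R)\big).$$

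**Theorem.** *For bounded spins, convex $\xi$ and $0<\beta<\infty$, the limits $f=\lim f_N$ and $f(R)=\operatorname{Lim}f_N(B_\eta(R))$, $R\in\mathcal R$, exist, and*

$$f=\min_{R\in\mathcal R}f(R), \tag{2}$$

$$f(R)=\operatorname{Lim}\ \sup_{B_\eta(R)\text{-baths }w}\ \bar f_N(B_\eta(R),w), \tag{3}$$

$$f(R)=\sup_{Q,\lambda}S(R,Q,\lambda). \tag{4}$$

*The supremum in (4) is unchanged if one requires $Q_K\preceq R$.*

*If $\mu$ has finite support, (2) and (3) also have sharp versions. For each attainable $R$, the quantities $f_N(\{R\})$ and $\sup_{\{R\}\text{-baths}}\bar f_N(\{R\},w)$ have a common limit along the sizes at which $R$ is attained. The infimum of these limits is $f$.*

Equations (2) and (3) are the variational principle derived in Sec. 4.4 of Ref. [1]. Their proof is complete in Sec. 2. Equations (2) and (4) are the prescription itself, Eq. (12) of Ref. [1]. We prove (4) in Sec. 3 and treat the optional restriction $Q_K\preceq R$ in App. A.

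The outside results we use are Gaussian integration by parts, Gaussian concentration, Legendre duality, and the cascade identity (12). Constants $C$ depend only on $\xi$ and $M$, while $C_K$ may also depend on $K$.

## 2 The Aizenman–Sims–Starr scheme in one step

### 2.1 A comparison formula

Let $\nu$ be a finite nonzero measure and $G$ a centered Gaussian field with bounded covariance $c$. Define

$$Z=\int e^{G(a)-c(a,a)/2}\,\nu(da),\qquad \Psi(\nu,c)=\mathbb E\log Z.$$

Normalizing the integrand gives the *Gibbs measure of $(\nu,c)$*. Gaussian concentration [19, Sec. 1.2] states that for all real $t$,

$$\log\mathbb E\,e^{t(\log Z-\mathbb E\log Z)}\le t^2\sup_ac(a,a). \tag{5}$$

Interpolate between two independent fields by $\sqrt t\,G_1+\sqrt{1-t}\,G_0$ and integrate by parts. The subtracted variance cancels the one-replica term, leaving

$$\Psi(\nu,c_1)-\Psi(\nu,c_0)=-\frac12\int_0^1\mathbb E\big\langle(c_1-c_0)(a,a')\big\rangle_t\,dt. \tag{6}$$

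Here $a,a'$ are independent samples from the Gibbs measure of $(\nu,\,tc_1+(1-t)c_0)$. Thus $\Psi$ is decreasing in $c$, and changes by at most $\epsilon/2$ when $c$ changes uniformly by at most $\epsilon$.

The covariance of $\beta H_J$ is $N\xi(\sigma\cdot\sigma')+O(1)$, the error coming from repeated site indices. We may therefore take it to be exactly $N\xi(\sigma\cdot\sigma')$, at a cost $O(1/N)$ in every $f_N(B)$.

### 2.2 Adding a block of spins

Write $y=\sigma\cdot\sigma'$ and $q=\alpha\cdot\alpha'$. For a measure $\nu$ on $N$-spin configurations and a bath $w$, define

$$A_N(\nu)=\Psi\big(\nu,N\xi(y)\big),\qquad P_N(\nu,w)=\Psi\big(w\otimes\nu,\,N\nabla\xi(q):y\big)-\Psi\big(w,N\theta(q)\big).$$

Convexity gives $\xi(y)+\theta(q)\ge\nabla\xi(q):y$. Since $\Psi$ is decreasing in the covariance and additive over independent systems,

$$A_N(\nu)\le P_N(\nu,w)\quad\text{for every bath }w. \tag{7}$$

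Now let $\rho$ be a measure on $L$-spin configurations $\alpha$, and put $c(q)=(L+N)\,\xi\big(\frac{Lq}{L+N}\big)$. Taylor's formula gives

$$\begin{aligned}(L+N)\,\xi\Big(\frac{Lq+Ny}{L+N}\Big)&=c(q)+N\nabla\xi(q):y+O(N^2/L),\\ L\,\xi(q)&=c(q)+N\theta(q)+O(N^2/L).\end{aligned} \tag{8}$$

Discard the errors using (6), and realize each right-hand side as a sum of two independent fields. The common field of covariance $c$ can then be absorbed into the measure. With $w$ the Gibbs measure of $(\rho,c)$, this yields

$$A_{L+N}(\rho\otimes\nu)-A_L(\rho)=\mathbb E\,P_N(\nu,w)+O(N^2/L). \tag{9}$$

### 2.3 Existence of the free energy and the variational principle

Let $B$ be a convex Borel set, and call a size $N$ admissible if $\mu_N^B\ne0$. Convexity gives $\mu^B_{L+N}\ge\mu_L^B\otimes\mu_N^B$. Moreover, the Gibbs measure of $(\mu_L^B,c)$ is a $B$-bath. For admissible $L$ and $N$, Eq. (9) therefore implies

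$$A_{L+N}(\mu_{L+N}^B)-A_L(\mu_L^B)\ge\inf_{B\text{-baths}}P_N(\mu_N^B,w)-CN^2/L .$$

Fix $N$ and sum along each residue class modulo $N$, starting from its first admissible size. The errors total $O(\log L)$. Together with (7), we obtain

$$\frac{A_N(\mu_N^B)}N\ \le\ \inf_{B\text{-baths}}\frac{P_N(\mu_N^B,w)}N\ \le\ \liminf_{L\text{ admissible}}\frac{A_L(\mu_L^B)}L . \tag{10}$$

Letting $N\to\infty$ shows that the first two expressions converge, along admissible sizes, to the same limit $a(B)$. It is at most $\log\mu(\mathbb R^M)$ by Jensen's inequality. So one chain of inequalities gives both the existence of the limit and the variational principle.

If $B$ is an open ball with one admissible size, then all large sizes are admissible. To see this, concatenate blocks with self-overlap in a slightly smaller ball, and fill the boundedly many remaining sites arbitrarily. If no size is admissible, put $a(B)=-\infty$. Define

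$$a_0(R)=\lim_{\eta\downarrow0}a(B_\eta(R)).$$

This function is upper semicontinuous, since $a_0\le a(B)$ on any open ball $B$.

It remains to restore the subtracted variances. For $B=B_\eta(R)$ and any $B$-bath,

$$-\beta f_N(B)=\frac{A_N(\mu^B_N)}N+\frac{\xi(R)}2+O(\eta),\qquad-\beta\bar f_N(B,w)=\frac{P_N(\mu_N^B,w)}N+\frac{\xi(R)}2+O(\eta),$$

where we used $\nabla\xi(R):R-\theta(R)=\xi(R)$. This proves (3), with $-\beta f(R)=a_0(R)+\xi(R)/2$. Taking $B=\{R\}$ proves the sharp version.

### 2.4 Minimizing over $R$

For every continuous function $\chi$,

$$\lim_{N\to\infty}\frac1NA_N\big(e^{N\chi(\sigma\cdot\sigma)}\mu^{\otimes N}\big)=\max_{R\in\mathcal R}\big(a_0(R)+\chi(R)\big). \tag{11}$$

The lower bound follows by restricting to a small ball. For the upper bound, let $t$ exceed the right-hand side and cover $\mathcal R$ by finitely many open balls $B$ with $a(B)+\sup_B\chi<t$. By (5), the logarithm of each nonzero restricted partition function has fluctuations $O(\sqrt N)$. The expected logarithm of their sum is thus at most $Nt+o(N)$. Choosing $\chi=\xi/2$ proves (2).

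If $\mu$ has finite support, $\sigma\cdot\sigma$ takes only polynomially many values. Then (5) gives $f_N\ge\min_Rf_N(\{R\})-o(1)$, and by (10) each $f_N(\{R\})$ is at least its own limit. Since also $f_N\le f_N(\{R\})$, the sharp version of (2) follows. ∎

## 3 From baths to the replicated action

### 3.1 Hierarchical baths

Let $(v_\gamma)_{\gamma\in\mathbb N^K}$ be the Ruelle probability cascade with parameters $m_1,\dots,m_K$. These are random probability weights on the leaves of a tree of depth $K$. Write $\gamma\wedge\gamma'$ for the number of initial coordinates shared by two leaves.

We need one property of the cascade [19, Theorem 2.9]. Attach an independent copy of $\omega_k$ to every vertex at depth $k$, independently of $v$. Let $X_K^\gamma$ be $X_K$ evaluated along the branch to $\gamma$. If $\mathbb Ee^{|X_K|}<\infty$, then

$$\mathbb E\log\sum_\gamma v_\gamma e^{X_K^\gamma}=[X_K]_m. \tag{12}$$

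Consider the random bath $w_Q$ on the leaves, with overlaps $Q_{\gamma\wedge\gamma'}$ and weights proportional to $v_\gamma e^{X_K^\gamma}$. Whatever $X_K$ is,

$$\mathbb E\,P_N(\mu_\lambda^{\otimes N},w_Q)=N\,\mathcal P(Q,\lambda). \tag{13}$$

Indeed, $[\,\cdot\,]_m$ is additive over independent summands. Hence $X_K$ cancels against the normalization, and each spin contributes the first term of $\mathcal P$. The remaining term is a Gaussian integral:

$$\mathbb E\,\Psi(w_Q,N\theta)=\frac N2\Big(\sum_km_k\big(\theta(Q_k)-\theta(Q_{k-1})\big)-\theta(Q_K)\Big)=-\frac N2\sum_k(m_{k+1}-m_k)\theta(Q_k).$$

Our task is to show that the bath in (9) can be made close to one of this form.

### 3.2 Averages along one branch

From now on take $\delta=1/(K+1)$ and $m_k=k\delta$. Let $\rho_\omega$ be a finite measure on configurations, depending on $\omega=(\omega_1,\dots,\omega_K)$, with total mass $e^{X_K}$.

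Sample the $\omega_k$ in order, with conditional densities $e^{m_k(X_k-X_{k-1})}$ relative to their original laws. Then sample $\alpha$ from $e^{-X_K}\rho_\omega$. Multiplying the densities gives the joint law

$$\mathbf P(d\omega,d\alpha)=e^{-\delta\sum_{k=0}^KX_k}\,\rho_\omega(d\alpha)\,\mathbb P(d\omega). \tag{14}$$

Bold symbols refer to this law, and a subscript $k$ on them means conditioning on $\omega_1,\dots,\omega_k$. Given $(\omega,\alpha)$, let $\alpha^{(k)}$ be a fresh sample from the conditional law of $\alpha$ given $\omega_1,\dots,\omega_k$.

Multiply $\rho_\omega$ by $e^{tO(\omega,\alpha)}$, and set $O_k=\mathbf E_kO$ and $O_{K+1}=O$. At $t=0$ we have $X_K'=O_K$ and $X_K''=\mathbf{Var}_KO$. Differentiating (1) gives $X'_{k-1}=\mathbf E_{k-1}X_k'$ and $X_{k-1}''=\mathbf E_{k-1}X_k''+m_k\mathbf{Var}_{k-1}X_k'$. Hence

$$X_k'=O_k,\qquad X_k''=\sum_{l=k+1}^{K+1}l\delta\;\mathbf E_k(O_l-O_{l-1})^2\ \ge\ \delta\,\mathbf{Var}_kO. \tag{15}$$

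In our applications $X_K$ and $O$ have all exponential moments, which justifies the differentiation.

Let $\langle\cdot\rangle$ average over independent samples $(\gamma,\alpha)$, $(\gamma',\alpha')$ from the probability measure proportional to $v_\gamma\rho_{\omega^\gamma}(d\alpha)$. For bounded $F$ and $1\le k\le K$,

$$\mathbb E\big\langle F(\alpha,\alpha')\,1_{\gamma\wedge\gamma'=k}\big\rangle=\delta\,\mathbf E\,F(\alpha,\alpha^{(k)}). \tag{16}$$

This identity is known [20], and it follows quickly from (15). Adjoin an independent fair sign $\varepsilon$ to $\omega_k$, and take $O=\varepsilon\varphi(\alpha)$ with $\varphi$ bounded. Differentiating (12) twice and summing by parts in (15) gives

$$\mathbb E\langle\varphi^2\rangle-\mathbb E\big\langle\varphi(\alpha)\varphi(\alpha')1_{\gamma\wedge\gamma'\ge k}\big\rangle=\mathbf E\varphi^2-\delta\sum_{l=k}^K\mathbf E(\mathbf E_l\varphi)^2 .$$

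The first terms on the two sides agree, by one differentiation with $O=\varphi^2$. Taking differences in $k$ proves (16) for $F=\varphi\otimes\varphi$. Both sides of (16) define symmetric measures on pairs, so these functions suffice.

### 3.3 A weak field fixes the overlap at each depth

Let $\rho_J$ be any random finite measure on $L$-spin configurations whose mass has all positive and negative moments. Let $z_1,\dots,z_K$ be $M\times L$ standard Gaussian matrices, independent of each other and of $J$.

Let $x_1,\dots,x_K$ be $M\times M$ matrices such that every entry of $x_k-\delta I$ lies in $[-\frac{\delta}{2M},\frac{\delta}{2M}]$. Their singular values lie in $[\delta/2,2\delta]$. Write $\operatorname{Av}$ for the uniform average over this box. We apply Sec. 3.2 with

$$b_k=x_1z_1+\dots+x_kz_k,\qquad\rho_\omega(d\alpha)=e^{b_K:\alpha}\rho_J(d\alpha),\qquad\omega_1=(J,z_1),\qquad\omega_k=z_k\ \ (k\ge2). \tag{17}$$

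For $k\ge1$, $X_k$ depends on $\omega$ only through $(J,b_k)$. By (15) it has bounded first and second derivatives in $b_k$, and

$$\bar\alpha_k:=\mathbf E_k\alpha=\nabla X_k(J,b_k).$$

Since $\bar\alpha_k$ is a martingale with $|\bar\alpha_k|^2\le L$, the matrices

$$Q_0=0,\qquad Q_k=\mathbf E\,[\alpha\cdot\alpha^{(k)}]=\mathbf E\,[\bar\alpha_k\cdot\bar\alpha_k]\quad(k\ge1)$$

form a path.

**Lemma.** *Uniformly in the random measure $\rho_J$,*

$$\operatorname{Av}\sum_{k=1}^K\mathbf E\,\big|\alpha\cdot\alpha^{(k)}-Q_k\big|^2\le2M^2+1+C_KL^{-1/2}.$$

The leading term does not grow with the number of levels, so the variance at a typical level is $O(1/K)$.

*Proof.* By (14), the conditional density of $z$ given $(J,\alpha)$ is proportional to $e^{-W}$, where

$$W=\frac12\sum_{k=1}^K|z_k|^2-b_K:\alpha+\delta\sum_{k=1}^KX_k(J,b_k).$$

Let $D$ be a derivative in $z$ along a direction depending only on $\alpha$. Integration by parts gives $\mathbf E[DW\mid\alpha]=0$ and, for bounded $u$ with bounded derivative,

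$$\mathbf E\,Du=\mathbf{Cov}(u,DW). \tag{18}$$

*Step 1: the field energies concentrate.* The gradient

$$\nabla_{z_k}W=z_k-x_k^T\Big(\alpha-\delta\sum_{l=k}^K\bar\alpha_l\Big)$$

has mean zero given $\alpha$. Hence $|\mathbf E\,\alpha z_k^T|\le4\delta L$.

Let $O$ be an entry of $\alpha z_k^T$, and let $t$ be the same entry of $x_k$. Since $b_K:\alpha=\sum_kx_k:\alpha z_k^T$, Eq. (15) gives $|\partial_tX_0|\le4\delta L$ and $\partial_t^2X_0\ge\delta\,\mathbf{Var}\,O$. Integrating over $t$ yields

$$\operatorname{Av}\mathbf{Var}\,O\le C_KL. \tag{19}$$

*Step 2: shift one level.* Fix $1\le k<K$, and let $r$ be the $(\tau,\tau')$ entry of $\alpha\cdot\alpha^{(k)}$. Let $\Delta$ be the $M\times L$ matrix whose row $\tau'$ is row $\tau$ of $\alpha$ and whose other rows vanish. Then $|\Delta|^2\le L$ and $r=\Delta:\alpha^{(k)}/L$. Put

$$u_l=\Delta:\bar\alpha_l/L .$$

Thus $|u_l|\le1$ and $u_k=\mathbf E[r\mid\omega,\alpha]$.

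Let $D$ move $z_k$ in the direction $x_k^{-1}\Delta$ and $z_{k+1}$ in the direction $-x_{k+1}^{-1}\Delta$. Then $Db_k=\Delta$, and *every other $b_l$ stays fixed*, including $b_K$. Consequently,

$$DW=\delta L\,u_k+e,\qquad Du_{k+1}=0,\qquad Du_k=\frac{\nabla^2X_k[\Delta,\Delta]}L\ge\delta L\,\mathbf E\big[(r-u_k)^2\mid\omega,\alpha\big].$$

The inequality is (15), with $\Delta$ held fixed. The remainder is

$$e=z_k:x_k^{-1}\Delta-z_{k+1}:x_{k+1}^{-1}\Delta .$$

It is a linear combination of entries of $\alpha z_k^T$ and $\alpha z_{k+1}^T$, with coefficients at most $2/\delta$ in size. By (19), the number $\epsilon=\sqrt{\mathbf{Var}\,e}/(\delta L)$ satisfies $\operatorname{Av}\epsilon\le C_KL^{-1/2}$. Applying (18) to $u_{k+1}$ and to $u_k$ gives

$$|\mathbf{Cov}(u_{k+1},u_k)|\le\epsilon,\qquad\mathbf E(r-u_k)^2\le\mathbf{Var}\,u_k+\epsilon. \tag{20}$$

*Step 3: telescope.* The first inequality in (20) implies

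$$\mathbf{Var}\,u_k\le\mathbf E(u_{k+1}-u_k)^2+2\epsilon\le\frac{\mathbf E|\bar\alpha_{k+1}-\bar\alpha_k|^2}L+2\epsilon=\operatorname{tr}(Q_{k+1}-Q_k)+2\epsilon .$$

The second then gives

$$\mathbf{Var}\,r=\mathbf{Var}\,u_k+\mathbf E(r-u_k)^2\le2\operatorname{tr}(Q_{k+1}-Q_k)+5\epsilon .$$

Sum over the $M^2$ entries and over $k<K$, and use $\operatorname{tr}Q_K\le1$. The remaining term $k=K$ is at most $1$. ∎

### 3.4 Adding one spin in the weak field

By (11), the limit

$$\Pi(\lambda)=\lim_{L\to\infty}\frac{A_L(\mu_\lambda^{\otimes L})}{L}=\max_{R\in\mathcal R}\big(a_0(R)+\lambda:R\big)$$

exists. We claim that

$$\Pi(\lambda)=\inf_Q\mathcal P(Q,\lambda), \tag{21}$$

and that equally spaced $m_k$ suffice. The inequality $\le$ follows from (7) and (13).

For the reverse inequality, let $G^1,G^2,\dots$ be independent centered Gaussian fields of covariance $L\xi(\alpha\cdot\alpha')$, one for each vertex at depth one. Define

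$$T_L=\mathbb E\log\sum_\gamma v_\gamma\int\exp\Big(G^{\gamma_1}(\alpha)-\frac L2\xi(\alpha\cdot\alpha)+b_K^\gamma:\alpha\Big)\,\mu_\lambda^{\otimes L}(d\alpha).$$

*The modification costs little.* Evaluate $T_L$ by (12). Since $m_k\le1$, Jensen's inequality moves all the averages over $z$ inside the integral, where $\mathbb E_ze^{b_K:\alpha}\le e^{2K\delta^2L}\le e^{2\delta L}$. With $Z$ the partition function defining $A_L(\mu_\lambda^{\otimes L})$, Eq. (5) gives

$$T_L\le\delta^{-1}\log\mathbb EZ^\delta+2\delta L\le A_L(\mu_\lambda^{\otimes L})+C\delta L. \tag{22}$$

*Each new spin gains nearly $\inf_Q\mathcal P$.* Remove the field $b$ from the last spin in $T_{L+1}$. This can only lower $T_{L+1}$, by Jensen's inequality.

Now condition on $v$ and $z$, and derive (9) with $N=1$ on the states $(\gamma,\alpha)$. Both lines of (8) are simply multiplied by $1_{\gamma_1=\gamma_1'}$. Since $\nabla\xi(0)=0$ and $\theta(0)=0$, we obtain

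$$T_{L+1}-T_L\ge\mathbb E\,P_1(\mu_\lambda,w)-C/L,$$

where the bath $w$ has overlap $q=1_{\gamma_1=\gamma_1'}\,\alpha\cdot\alpha'$. Its weights are proportional to $v_\gamma\rho_{\omega^\gamma}(d\alpha)$, as in (17). Here $\rho_J$ is the unnormalized Gibbs measure of $(\mu_\lambda^{\otimes L},c)$.

Let $Q$ be the path of Sec. 3.3. It depends on $x$ and $L$ but is not random. When $\gamma\wedge\gamma'=0$, we have $q=0=Q_0$. At the other depths, (16) and the Lemma apply, so

$$\operatorname{Av}\mathbb E\big\langle|q-Q_{\gamma\wedge\gamma'}|^2\big\rangle\le\delta\big(2M^2+1+C_KL^{-1/2}\big). \tag{23}$$

Replacing $q$ by $Q_{\gamma\wedge\gamma'}$ changes $P_1(\mu_\lambda,w)$ by at most $C\langle|q-Q_{\gamma\wedge\gamma'}|\rangle$. To see this, fix $w$ and apply (6) to each term of $P_1$, with the base measure $\nu$ normalized. All covariances involved are bounded by a constant $\kappa$ depending only on $\xi$. If $Y$ is the interpolating exponent, Jensen's inequality bounds the mean two-replica density by

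$$\mathbb E\,\frac{e^{Y(a)+Y(a')}}{(\int e^Yd\nu)^2}\le\mathbb E\,e^{Y(a)+Y(a')-2\int Yd\nu}\le e^{9\kappa}.$$

The claimed bound follows because $\nabla\xi$ and $\theta$ are Lipschitz on the unit ball.

After the replacement, the bath is of the form $w_Q$. Equations (13) and (23) give

$$\liminf_{L\to\infty}\operatorname{Av}(T_{L+1}-T_L)\ge\inf_Q\mathcal P(Q,\lambda)-C\sqrt\delta,$$

with the infimum over equally spaced paths. Sum over $L$, use (22), and let $K\to\infty$. This proves (21).

### 3.5 The min-max prescription

It remains to invert a Legendre transform, for which we need $a_0$ to be concave. Equations (7) and (9) give

$$A_{L+N}(\rho\otimes\nu)\ge A_L(\rho)+A_N(\nu)-CN^2/L .$$

Build a system by adding blocks of $N$ spins, restricted alternately to $B_\eta(R)$ and to $B_\eta(R')$. After an even number of blocks, its self-overlap lies in $B_\eta(\frac{R+R'}2)$. Send the number of blocks to infinity, then $N\to\infty$, then $\eta\to0$. The result is

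$$a_0\Big(\frac{R+R'}2\Big)\ge\frac{a_0(R)+a_0(R')}2 .$$

Being upper semicontinuous, $a_0$ is therefore concave. Extend it by $-\infty$ outside $\mathcal R$. Legendre duality and (21) give

$$a_0(R)=\inf_\lambda\big(\Pi(\lambda)-\lambda:R\big)=\inf_{Q,\lambda}\big(\mathcal P(Q,\lambda)-\lambda:R\big). \tag{24}$$

Since $-\beta f(R)=a_0(R)+\xi(R)/2$, this is (4). ∎

## 4 Conclusion

For bounded spins and convex $\xi$, both forms of the min-max prescription come from the same two relations. Every bath bounds the free energy, by (7). A large system serves as a bath for the next spins added to it, by (9). A weak field makes that bath hierarchical, because the overlap variances at all depths are controlled by the increments of one bounded martingale. The outer minimum comes from summing the partition function over $R$.

Section 2 needs only the overlaps to be bounded, not the individual spins. For unbounded spins, with $\mu$ finite and covariance exactly $N\xi$, it gives (3) for every $R\succeq0$ once the trace normalization on baths is dropped. It also gives (2) when the self-overlap is confined to shrinking neighborhoods of a compact set, with the minimum taken over that set. This includes a spherical constraint imposed through a thin shell. We have proved (4) only for bounded spins.

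## Appendix A. The restriction $Q_K\preceq R$

In their worked example, Baldwin and Swingle discard overlaps exceeding the self-overlap on physical grounds. We check that this does not change (24), using the usual stationarity conditions.

By (6) and (13), two paths with the same $m_k$ satisfy

$$|\mathcal P(Q,\lambda)-\mathcal P(Q',\lambda)|\le C\max_k|Q_k-Q'_k|. \tag{25}$$

If $a_0(R)=-\infty$, the zero path therefore already gives the infimum.

Otherwise, fix $\zeta\in(0,\frac12)$. Choose $K$ so that equally spaced $K$-level paths bring the right-hand side of (24) below $a_0(R)+\zeta$. Let $\mathcal P_\epsilon=\mathcal P+O(\epsilon)$ be the functional built from $\xi_\epsilon(q)=\xi(q)+\epsilon|q|^2$ and $\theta_\epsilon(q)=\theta(q)+\epsilon|q|^2$. Minimize

$$\mathcal P_\epsilon(Q,\lambda)-\lambda:R+\epsilon|\lambda|^2$$

over these paths and all $\lambda$. The first two terms together are at least $a_0(R)-C\epsilon$, so a minimizer exists. For small $\epsilon$ the minimum is below $a_0(R)+\zeta$, and hence $\epsilon|\lambda|^2\le1$.

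Apply Sec. 3.2 to the one-spin integral in $\mathcal P_\epsilon$ at the minimizer. The matrices $\hat Q_k=\mathbf E\,[s\,(s^{(k)})^T]$ form a path, and $\hat Q_K\preceq\hat R:=\mathbf E\,ss^T$. Stationarity in $\lambda$ gives

$$|\hat R-R|=2\epsilon|\lambda|\le\eta:=2\sqrt\epsilon .$$

By (6) and (16), the derivative of $\mathcal P_\epsilon$ in the allowed direction $\hat Q-Q$ is

$$-\frac\delta2\sum_k\nabla^2\xi_\epsilon(Q_k)\big[\hat Q_k-Q_k,\hat Q_k-Q_k\big]\le-\epsilon\delta\sum_k|\hat Q_k-Q_k|^2 .$$

Minimality forces $Q=\hat Q$, so $Q_K\preceq R+\eta I$.

Finally, put $\Gamma=R^{1/2}(R+\eta I)^{-1/2}$. The matrices $\Gamma Q_k\Gamma$ form a path bounded by $R$. In operator norm,

$$\|(I-\Gamma)Q_k^{1/2}\|\le\|(R+\eta I)^{1/2}-R^{1/2}\|\le\sqrt\eta .$$

By (25), passing to this path costs at most $C\sqrt\eta$. Let $\epsilon\to0$ and then $\zeta\to0$. ∎
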